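\documentclass[12pt,letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\N}{\mathbb N}
\newcommand{\Om}[1]{\Omega_{[#1]}}
\newcommand{\W}[1]{W_{[#1]}}
\newcommand{\Sh}{\mathcal S_{a,b}}
\newcommand{\reach}{\mathrm{Reach}}
\newcommand{\cost}{\mathrm{Cost}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\nit}[1]{\medskip\noindent\textit{#1}}

\title{Possible and Impossible Shapes of\\ Halting Materialization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The halting materialization distribution of a string records how many extra bits of Chaitin's $\Omega$ the string yields from advice of each size. B\'edard, who introduced it to measure the gap between conditional depth and conditional sophistication, showed that every non-decreasing, eventually constant shape~$h$ occurs up to an error $O(K(h))$. Here the best possible error is determined. Among the shapes of complexity at most~$k$ that attain their final value~$b$ by the argument~$a$, the worst one is missed by
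\[
\tfrac12\min\Bigl\{k,\ \sqrt{\log\tbinom{a+b}{a}}\Bigr\}\pm O(\log(a+b))\,.
\]
The lower bound holds against strings of any length, and the upper bound is achieved by strings of length $O(a+b)$. The proof goes through a characterization, for every binary sequence and with precision $O(\log n)$, of the curves that the conditional complexities of its first~$n$ prefixes can follow.
\end{abstract}

\section{Introduction}

Two objects may hold the same amount of information about a problem and yet be of very different use for solving it. One hands over the answers at once. The other stays mute until it receives a hint, and then has a great deal to say. To tell them apart, one needs a curve that shows how much is obtained from hints of each size.

Algorithmic information theory has long used curves to describe individual objects. Kolmogorov's structure function weighs the complexity of a model against its size, and Bennett's logical depth~\cite{bennett} weighs the length of a program against its running time. On the busy beaver scale, these two curves carry the same information~\cite{abst,survey}. With every such curve comes the question of which shapes it can take. For the structure function, Vereshchagin and Vit\'anyi~\cite{vv04} showed that every shape obeying the evident constraints occurs, up to a logarithmic term and the complexity of the shape itself.

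B\'edard~\cite{bedard} found that the two curves come apart in the presence of auxiliary information~$z$, and that a third curve measures their separation. This is the \emph{halting materialization distribution}~$H_z$: from~$z$ and $i$~bits of advice, one can reach $i+H_z(i)$ bits of the halting probability~$\Omega$. He proved that every non-decreasing, eventually constant function~$h$ is $O(K(h))$-close to some~$H_z$ \cite[Proposition~4.12]{bedard}. This is informative for simple shapes, but a typical shape is as complex as it is large. The error term could well be an artifact of the construction, since $z$ is under no obligation to contain a description of~$h$.

\emph{The goal of this paper is to find how much of this error can be removed, and which shapes really occur.} I first show that some shapes are impossible (\S\ref{secnot}). A string cannot hide its own curve from someone who knows the bits of~$\Omega$ that the curve is about, so the early part of the curve must not predict bits that the later part declares expensive. I then prove that this is the only obstruction, within logarithmic precision and for any binary sequence in place of~$\Omega$ (\S\ref{secposs}). Finally, I compute the worst error (\S\ref{secprec}). If $h$ attains its final value~$b$ by the argument~$a$, and $n=a+b$, then $h$ is realized within
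\[
\tfrac12\min\Bigl\{K(h),\ \sqrt{\log\tbinom{n}{a}}\Bigr\}+O(\log n)\,,
\]
and for every bound on $K(h)$ this is optimal up to the logarithmic term. In particular, for $a=b$ the worst shape is missed by $\frac12\sqrt n\pm O(\log n)$, although all but a fraction $1/n^2$ of the shapes are realized within $O(\log n)$.

An upper bound of order $\sqrt n$ can already be obtained from B\'edard's proposition by rounding the shape to a grid, a device used for rate-distortion curves in Ref.~\cite{vv10}. What is new, to my knowledge, is the lower bound, the matching constant and the characterization. The closest work on prescribing conditional complexities is that of Romashchenko and Shen~\cite{rs}, who treat a fixed number of strings, and that of Lutz and Stull~\cite[Lemma~8]{ls}, whose oracle cuts off the complexities of all the approximations of a point at a chosen level. For binary sequences, such a cut-off is one case of Theorem~\ref{thmreal}. The construction behind that theorem uses hash values as conditions, in the manner of Muchnik~\cite{muchnik}, and borrows the analysis of sequential random binning from streaming source coding~\cite{dcs}.

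\section{Preliminaries}

This section fixes the conventions, recalls B\'edard's curves and redraws them as lattice paths. For background, see Refs.~\cite{lv,suv}.

\subsubsection*{Notation}

Logarithms are binary, $\epsilon$ is the empty string, and $\W{i}$ is the prefix of length~$i$ of a sequence~$W$. Throughout, $n\geq2$. I write $X\lesssim Y$ for $X\leq Y+O(\log n)$, and $X\sim Y$ if both $X\lesssim Y$ and $Y\lesssim X$. When a statement involves a prefix whose length~$j$ may exceed~$n$, the error is $O(\log(n+j))$ instead. The hidden constants depend only on the universal machine.

\subsection{Algorithmic Complexity}

Let $K(x\mid z)$ denote conditional prefix complexity. I use the following standard facts. Fewer than $2^{d+1}$ strings have $K(x\mid z)\leq d$. Complexity is subadditive,
\[
K(x,y\mid z)\leq K(x\mid z)+K(y\mid x,z)+O(1)\,,
\]
and by the chain rule the two sides differ by at most a term logarithmic in the lengths of $x$ and~$y$. The halting probability is incompressible, $K(\Om j)\geq j-O(1)$. Finally, if $T$ is uniformly distributed in a finite set~$\mathcal T$, then
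\begin{equation}\label{eqcoding}
\mathbb E\,2^{-K(x\mid T)}\leq O\bigl(2^{K(\mathcal T)-K(x)}\bigr)\,.
\end{equation}
This follows from the coding theorem, because the left side, as a function of~$x$, is a semimeasure that is lower semi-computable from~$\mathcal T$.

The next lemma is folklore, and a relative of it appears in Ref.~\cite[Proposition~4.3]{bedard}. It says that a whole table of complexities costs hardly more than one entry.

\begin{lemma}\label{lemtable}
Let $x_0,\dots,x_m$ be strings of length $O(n)$, with $m\leq n$, and let $z$ be a string or an oracle. Given $z$ and these strings, the list $K(x_0\mid z),\dots,K(x_m\mid z)$ has complexity $O(\log n)$.
\end{lemma}
\begin{proof}
The sum of the list is $O(n^2)$. Give it as advice, and approximate all the entries from above until they add up to it.
\end{proof}

\subsection{Halting Materialization}

Following Ref.~\cite{bedard}, $\reach_z(i)$ is the largest~$s$ such that $K(\Om s\beta\mid z)\leq i$ for some string~$\beta$ with $0.\Om s\beta<\Omega$. (It is set to~$0$ if there is no such~$s$.) The halting materialization distribution is
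\[
H_z(i)=\reach_z(i)-i\,.
\]
It is convenient to invert the reach curve, and to let $\cost_z(s)$ be the least~$i$ with $\reach_z(i)\geq s$. Taking $\beta=\epsilon$ in one direction, and truncating the output to $s$~bits in the other, gives
\begin{equation}\label{eqcost}
\cost_z(s)\leq K(\Om s\mid z)\leq\cost_z(s)+O(\log(s+2))\,.
\end{equation}

\subsubsection*{Shapes as Paths}

Let $a,b\geq1$ be integers, and put
\[
n=a+b\qquad\text{and}\qquad E=\log\binom na\,.
\]
A \emph{shape} in $\Sh$ is a non-decreasing function $h\colon\N\to\{0,\dots,b\}$ with $h(i)=b$ for all $i\geq a$. There are $2^E$ of them. The complexity $K(h)$ is the length of a shortest program computing~$h$.

A \emph{path} is a function~$g$ on $\N$ or on $\{0,\dots,n\}$ with $g(0)=0$, each of whose steps $g(s)-g(s-1)$ is either~$1$ (\emph{rising}) or~$0$ (\emph{flat}). The string formed by its first~$i$ steps is denoted~$g_{[i]}$. The path of a shape is
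\[
g_h(s)=\min\{i\colon i+h(i)\geq s\}\,.
\]
The map $h\mapsto g_h$ is a bijection from $\Sh$ onto the paths that have $a$~rising and $b$~flat steps among the first~$n$, and only rising steps afterwards. A rising step is a bit of~$\Omega$ that must be paid for with advice, and a flat step is one that comes for free.

Curves are compared in the plane, as in Ref.~\cite[Remark~2.3]{bedard}: $H_z$ and $h$ are $\varepsilon$-close if, for all~$i$,
\[
H_z(i)\leq h(i+\varepsilon)+\varepsilon\qquad\text{and}\qquad h(i)\leq H_z(i+\varepsilon)+\varepsilon\,.
\]
Adding $i$ to both sides and inverting shows that this is equivalent to $|\cost_z(s)-g_h(s)|\leq\varepsilon$ for all~$s$. Since errors of order $\log s$ are neglected in this theory, Eq.~\eqref{eqcost} leads to the following definition.

\begin{definition}
The \emph{error} of a shape $h\in\Sh$ is
\[
\err(h)=\min_z\ \max_{s\leq n}\ \bigl|K(\Om s\mid z)-g_h(s)\bigr|\,,
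\]
where $z$ ranges over all strings.
\end{definition}

Restricting to $s\leq n$ only strengthens a lower bound. The upper bounds below hold for $s>n$ as well, with $O(\log s)$ in place of $O(\log n)$.

Both bounds count the paths made of long blocks. Such broken lines are the classical nets for Lipschitz functions~\cite{kt}.

\begin{lemma}\label{lemscale}
Let $B\geq1$, and let $A$ and $A'$ be non-negative integers within distance~$2$ of $a/B$ and $b/B$, respectively. Then $\log\binom{A+A'}{A}\sim E/B$.
\end{lemma}
\begin{proof}
Let $F(x,y)=(x+y)\log(x+y)-x\log x-y\log y$. For non-negative integers, $\log\binom{x+y}{x}$ lies between $F(x,y)-\log(x+y+1)$ and $F(x,y)$. On $[0,n+4]$, the function $t\log t$ changes by $O(\log n)$ when $t$ changes by at most~$4$. Since $F$ is homogeneous of degree one,
\[
\log\tbinom{A+A'}{A}\sim F(A,A')\sim F(a/B,b/B)=F(a,b)/B\sim E/B\,.\qedhere
\]
\end{proof}

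\section{Not All Shapes: A Prophetic Counter-Example}\label{secnot}

Suppose that the ups and downs of a path spell out some bits of~$\Omega$, and that the path later rises along precisely those bits. If a string~$z$ followed this path, then one could read the path from~$z$ and an early prefix of~$\Omega$, and so learn the late bits for free. For the message to survive an error~$\varepsilon$, it has to be written in blocks longer than~$2\varepsilon$. The competition between the length of the blocks and their number produces the square root.

\begin{proposition}\label{proplower}
There is a constant~$C$ with the following property. Let $m$ be an integer with $1\leq m\leq\sqrt E-C\log n$. Then there is a shape $h\in\Sh$ with $K(h)\lesssim m$ such that, for every string or oracle~$z$,
\[
\max_{s\leq n}\bigl|K(\Om s\mid z)-g_h(s)\bigr|\gtrsim m/2\,.
\]
\end{proposition}
\begin{proof}
Since $E\leq a\log n$, one has $\sqrt E\leq(a+\log n)/2$, so $m\leq a$ if $C\geq1$. Put $A=\lfloor a/m\rfloor-1$ and $A'=\lfloor b/m\rfloor$. By Lemma~\ref{lemscale},
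\[
\log\tbinom{A+A'}{A}\gtrsim E/m\geq\sqrt E\geq m+C\log n\,.
\]
So, for $C$ large enough, there are at least $2^m$ ways to arrange $A$~rising blocks and $A'$~flat blocks in a row, each block having $m$~steps. Number them lexicographically from~$0$.

Let $g=g_h$ begin with the arrangement whose number is written by the last $m$~bits of~$\Om n$. Continue with the remaining $b-A'm$ flat steps, and then with the remaining $a-Am$ rising steps. As $a-Am\geq m$, all the blocks end by position $n-m$, and $g(n)-g(n-m)=m$. The shape is determined by $a$, $b$, $m$ and $m$~further bits, so $K(h)\lesssim m$.

Let $\varepsilon$ be the maximum in the statement, and assume that $\varepsilon<m/2$, since otherwise there is nothing to prove. By Lemma~\ref{lemtable}, the values $K(\Om s\mid z)$ for $s\leq n-m$ can be computed from~$z$, $\Om{n-m}$ and $O(\log n)$ bits. At the end of each block, $g(s)$ is a multiple of~$m$, and it is recovered by rounding $K(\Om s\mid z)$ to the nearest such multiple. This reveals the arrangement, hence its number, hence~$\Om n$. Therefore $K(\Om n\mid\Om{n-m},z)\lesssim0$, and
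\[
m=g(n)-g(n-m)\leq K(\Om n\mid z)-K(\Om{n-m}\mid z)+2\varepsilon\lesssim2\varepsilon\,.\qedhere
\]
\end{proof}

\section{The Possible Shapes}\label{secposs}

In this section I show that prophecy is the only obstruction. Nothing about~$\Omega$ is needed for this, so let $W$ be an arbitrary infinite binary sequence. The hidden constants do not depend on it.

\subsection{A Path and Its Shadow}

Suppose that $g(i)$ bits of advice buy the prefix~$\W i$. By Lemma~\ref{lemtable}, the part of the curve travelled so far comes with it, and both can be used to describe a longer prefix. The following definition records the best price that can be obtained in this way.

\begin{definition}
The \emph{shadow} of a path~$g$ on $\{0,\dots,n\}$ is the function
\[
\hat g(j)=\min_{i\leq\min(j,n)}\bigl\{g(i)+K(\W j\mid\W i,g_{[i]})\bigr\}\qquad(j\in\N)\,.
\]
The \emph{defect} of $g$ is $\max_{j\leq n}|g(j)-\hat g(j)|$.
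\end{definition}

Taking $i=j$ gives $\hat g(j)\leq g(j)+O(1)$ for $j\leq n$. So a path has small defect precisely when it never rises, between $i$ and~$j$, by much more than $K(\W j\mid\W i,g_{[i]})$.

\begin{proposition}\label{propnec}
For every string or oracle~$z$, there is a path~$g$ on $\{0,\dots,n\}$ of defect $O(\log n)$ such that $K(\W j\mid z)\sim g(j)$ for all $j\leq n$.
\end{proposition}
\begin{proof}
Let $f(j)=K(\W j\mid z)$, so that $f(j)\lesssim j$ and
\[
f(i)\lesssim f(j)\lesssim f(i)+j-i\qquad\text{for } i\leq j\leq n\,.
\]
Let the $j$-th step of~$g$ rise if and only if $f(j)>g(j-1)$. If $i$ is the last rising step up to~$j$, then $g(j)=g(i)\leq f(i)\lesssim f(j)$, and if there is none, $g(j)=0$. If $i$ is the last flat step up to~$j$, then $g(j)=g(i)+j-i\geq f(i)+j-i\gtrsim f(j)$, and if there is none, $g(j)=j\gtrsim f(j)$. Hence $g(j)\sim f(j)$.

The string $g_{[i]}$ is computed from $f(0),\dots,f(i)$, so $K(g_{[i]}\mid\W i,z)\lesssim0$ by Lemma~\ref{lemtable}. For $i\leq j\leq n$, subadditivity then gives
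\[
g(j)\sim f(j)\lesssim f(i)+K(\W j\mid\W i,g_{[i]})\sim g(i)+K(\W j\mid\W i,g_{[i]})\,.\qedhere
\]
\end{proof}

\subsection{Every Shadow Occurs}

The converse holds in a strong form: whatever the path, its shadow is realized.

\begin{theorem}\label{thmreal}
For every sequence~$W$ and every path~$g$ on $\{0,\dots,n\}$, there is a string~$z$ of length $O(n)$ such that, for all $j\in\N$,
\[
K(\W j\mid z)=\hat g(j)\pm O(\log(n+j))\,.
\]
\end{theorem}

B\'edard's string lists the bits of the sequence that lie under the flat steps, and to use it one must be told where these steps are. Here, instead, the sequence and the path are hashed \emph{together}, a little at a time, and the schedule of the hashing is itself part of what is hashed. A decoder thus learns each part of the schedule only when it gets there.

\begin{proof}
\textit{The schedule.} Write $v_i=\langle\W i,g_{[i]}\rangle$. Define
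\[
r(0)=0\,,\qquad r(i)=\max\{r(i-1),\,K(v_i)-g(i)\}\quad(1\leq i\leq n)\,,
\]
and let $R=r(n)$, which is $O(n)$. For every $i\leq n$,
\begin{equation}\label{eqr}
K(v_i)-g(i)\lesssim r(i)\,,\qquad\text{and}\qquad r(i)\leq K(v_t)-g(t)\ \text{ for some } t\leq i\,.
\end{equation}
(If $r(i)=0$, take $t=0$.) In particular, $r(i)\lesssim K(v_i)$.

A \emph{letter} of weight $d\geq0$ is a string made of two arbitrary bits followed by~$1^d0$. No letter is a prefix of another. A \emph{word} of depth $m\leq n$ is a concatenation of $m$~letters of total weight at most~$R$, so its length is at most $N=3n+R$. For a word~$x$, let $x_i$ denote the word formed by its first~$i$ letters, $\|x\|$ its total weight, and $x(t)$ its $t$-th bit.

Let $u$ be the word of depth~$n$ whose $i$-th letter has weight $r(i)-r(i-1)$ and begins with the $i$-th bit of~$W$ and the $i$-th step of~$g$. Then $\|u_i\|=r(i)$, and $v_i$ is computed from~$u_i$. Conversely, $K(u_i\mid v_i)\lesssim0$, by Lemma~\ref{lemtable} applied to $v_0,\dots,v_i$. So $u_i$ and $v_i$ are interchangeable within logarithmic precision.

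\nit{The hash.} Let $T=T(1)\cdots T(R+N)$ be a uniformly random string. The hash $\chi(x)$ of a word~$x$ has $\|x\|$ bits. Its $l$-th bit is
\[
\sum_{t=1}^{|x_i|}T(l+t)\,x(t)\bmod2\,,\qquad\text{where $i$ is the least index with }\|x_i\|\geq l\,.
\]
Thus $\chi(x_i)$ is a prefix of $\chi(x)$. Put $z=\langle n,T,\chi(u)\rangle$, encoded in $O(n)$ bits.

Let $x\neq u_m$ be a word of depth~$m$ and weight~$r(m)$, and let $i<m$ be the number of initial letters that it shares with~$u_m$. I claim that
\begin{equation}\label{eqcoll}
\Pr[\chi(x)=\chi(u_m)]=2^{-(r(m)-r(i))}\,.
\end{equation}
The first $r(i)$ bits of the two hashes agree. The first bit position~$\pi$ at which $x$ and $u_m$ differ lies within the $(i+1)$-st letter of both. For $r(i)<l\leq r(m)$, that letter enters the $l$-th bit of both hashes. The sum of these two bits is therefore $T(l+\pi)$ plus a linear combination of later bits of~$T$. These linear forms have distinct first variables, so they are linearly independent, which proves the claim.

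\nit{Decoding.} For $m\leq n$ and any string~$y$, define
\[
D(m,y)=\max_{i\leq m}\bigl\{K(u_m\mid u_i,y)-r(m)+r(i)\bigr\}\,.
\]
Write $D$ for this number, and note that $0\leq D\leq O(n)$. Call a word~$x$ of depth~$m$ and weight~$r(m)$ a \emph{candidate} if
\[
K(x\mid x_i,y)\leq D+r(m)-\|x_i\|\qquad\text{for all } i\leq m\,.
\]
The word $u_m$ is a candidate. For each $i<m$, fewer than $2^{D+r(m)-r(i)+1}$ candidates share exactly $i$~initial letters with it. By Eq.~\eqref{eqcoll}, the number~$L$ of candidates whose hash is $\chi(u_m)$ satisfies $\mathbb E\,L\leq1+n2^{D+1}$.

These $L$ words can be enumerated from $y$, $z$ and the three numbers $m$, $r(m)$ and~$D$. The rest of the schedule is not needed, because each candidate is tested against its own weights. Describing $u_m$ by its position in the enumeration gives $K(u_m\mid y,z)\leq\log L+O(\log n)$, whence
\begin{equation}\label{eqdec}
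\mathbb E\,2^{K(u_m\mid y,z)-D(m,y)}\leq n^{O(1)}\,.
\end{equation}

\nit{Fixing $T$.} By Eqs.~\eqref{eqcoding} and~\eqref{eqdec}, the random variable
\[
\sum_{m\leq n}2^{K(u_m\mid z)-D(m,\epsilon)}+\sum_{j\geq0}\frac{2^{K(u\mid\W j,z)-D(n,\W j)}+2^{K(u,\W j)-K(u,\W j\mid T)}}{(j+1)^2}
\]
has expectation at most $n^{O(1)}$. Fix a $T$ for which it does not exceed its expectation. Then, for all $m\leq n$ and all~$j$,
\begin{align}
K(u_m\mid z)&\lesssim D(m,\epsilon)\,,\label{eqa}\\
K(u\mid\W j,z)&\lesssim D(n,\W j)\,,\label{eqb}\\
K(u,\W j\mid z)&\gtrsim K(u,\W j)-R\,.\label{eqc}
\end{align}
The last line uses the fact that $z$ is obtained from~$T$ with $R+O(\log n)$ more bits.

\nit{The upper bound.} For $i\leq m$, the chain rule gives $K(u_m\mid u_i)\sim K(v_m)-K(v_i)$. By Eq.~\eqref{eqr},
\[
D(m,\epsilon)\sim\bigl(K(v_m)-r(m)\bigr)+\max_{i\leq m}\bigl(r(i)-K(v_i)\bigr)\lesssim g(m)\,.
\]
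With Eq.~\eqref{eqa}, this yields $K(\W j\mid z)\lesssim g(m)+K(\W j\mid v_m)$ for every $m\leq n$. Hence $K(\W j\mid z)\lesssim\hat g(j)$.

\nit{The lower bound.} Let $i$ attain the maximum in $D(n,\W j)$, and let $t\leq i$ be as in Eq.~\eqref{eqr}. By Eqs.~\eqref{eqb} and~\eqref{eqc} and the chain rule,
\begin{align*}
K(\W j\mid z)&\gtrsim K(u,\W j\mid z)-K(u\mid\W j,z)\\
&\gtrsim K(u,\W j)-K(u\mid u_i,\W j)-r(i)\\
&\sim K(u_i,\W j)-r(i)\\
&\gtrsim K(v_t,\W j)-K(v_t)+g(t)\\
&\sim g(t)+K(\W j\mid v_t)\,.
\end{align*}
If $t\leq j$, the last expression is at least $\hat g(j)$ by definition. If $t>j$, it is at least $g(j)\geq\hat g(j)-O(1)$.
\end{proof}

Together, the two results describe all the curves that can occur.

\begin{corollary}\label{corchar}
Let $W$ be any sequence, and consider the curves $j\mapsto K(\W j\mid z)$ on $\{0,\dots,n\}$. Each of them, even if $z$ is an oracle, is within $O(\log n)$ of a path of defect $O(\log n)$. Conversely, each path of defect~$d$ is within $d+O(\log n)$ of the curve of a string of length $O(n)$.
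\end{corollary}

\section{The Exact Precision}\label{secprec}

I now return to $W=\Omega$, and show that the counter-example of \S\ref{secnot} is the worst there is.

\begin{theorem}\label{thmmain}
Let $a,b\geq1$ and $n=a+b$. For every $k$ such that $\Sh$ contains a shape of complexity at most~$k$,
\[
\max\{\err(h)\colon h\in\Sh,\ K(h)\leq k\}=\frac12\min\Biggl\{k,\ \sqrt{\log\binom na}\Biggr\}\pm O(\log n)\,.
\]
The lower bound holds even if oracles are allowed in the definition of~$\err$, and the upper bound is achieved by strings of length $O(n)$.
\end{theorem}

The upper bound takes two steps. I first show that only the halting information of a path is harmful, and that it can be bought at half price. I then replace an arbitrary path by a nearby one that holds little information of any kind.

\subsection{Half Price}

For a path~$q$ on $\{0,\dots,n\}$, identified with the string $q_{[n]}$, measure its knowledge of~$\Omega$ by
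\[
J(q)=\sup_{j\geq0}\bigl\{j-K(\Om j\mid q)-2\log(j+1)\bigr\}\,.
\]
By the incompressibility of~$\Omega$, $J(q)\leq K(q)+O(1)$.

The shadow of~$q$ can sink below~$q$ by about $J(q)$. To make room for this, the path should be lifted to the top of the permitted strip just before each place where it has something to foretell. The difficulty is that the lifts carry information too, and may foretell further bits. The way out is to allow a new lift only after enough of the old information has been spent to pay for it.

\begin{proposition}\label{prophalf}
Let $h\in\Sh$, and let $q$ be a path on $\{0,\dots,n\}$ with $|q(s)-g_h(s)|\leq\delta$ for all $s\leq n$. Then there is a string~$z$ of length $O(n)$ such that, for all $j\in\N$,
\[
\bigl|K(\Om j\mid z)-g_h(j)\bigr|\leq\max\{\delta,\,J(q)/2\}+O(\log(n+j))\,.
\]
\end{proposition}
\begin{proof}
Write $g=g_h$. After increasing~$\delta$ to $\lceil\max\{\delta,J(q)/2\}\rceil$, I may assume that $\delta$ is an integer and $J(q)\leq2\delta$. If $\delta\geq b$, the empty string works, because $K(\Om j)\sim j$ and $0\leq j-g(j)\leq b$. So assume $\delta<b$. By Theorem~\ref{thmreal}, it suffices to find a path~$p$ with $|\hat p(j)-g(j)|\lesssim\delta$ for all~$j$.

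The top of the strip is the path $\bar g(s)=\min\{s,\,g(s)+\delta\}$, and $q\leq\bar g$. Let $t_0<n$ be the last position with $t_0-g(t_0)=\delta$. Then $\bar g(s)=s$ for $s\leq t_0$, and $\bar g(s)=g(s)+\delta$ for $s\geq t_0$.

\nit{Checkpoints.} Let $\eta=\lceil C'\log n\rceil$, for a constant~$C'$ chosen below. Once $t_0<\dots<t_l<n$ are defined, put
\[
y_l=\langle q,\ t_0,\bar g(t_0),\ \dots,\ t_l,\bar g(t_l)\rangle\,.
\]
Let $t_{l+1}$ be the least $t$ with $t_l<t<n$ and
\[
K(\Om t\mid\Om{t_l},y_l)\leq t-t_l-\eta\,.
\]
If there is no such~$t$, set $t_{l+1}=n$ and stop. By construction,
\begin{equation}\label{eqnear}
K(\Om j\mid\Om{t_l},y_l)\gtrsim j-t_l\qquad\text{for } t_l\leq j<t_{l+1}\,.
\end{equation}

Consider $\Phi_l=K(\Om{t_l},y_l\mid q)-t_l$, which satisfies $\Phi_0\lesssim0$. The string $y_{l+1}$ adds to~$y_l$ two numbers not exceeding~$n$. So, if $t_{l+1}<n$, subadditivity gives
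\[
\Phi_{l+1}\leq\Phi_l-\eta+O(\log n)\,,
\]
with a constant that depends neither on~$l$ nor on~$C'$. Choose $C'$ so that $\Phi_{l+1}\leq\Phi_l$. Then $\Phi_l\lesssim0$ whenever $t_l<n$, however many checkpoints there are. For such~$l$ and all~$j$, it follows that
\begin{equation}\label{eqfar}
K(\Om j\mid\Om{t_l},y_l)\gtrsim K(\Om j\mid q)-K(\Om{t_l},y_l\mid q)\gtrsim j-t_l-2\delta\,.
\end{equation}

\nit{The lifted path.} To each checkpoint, including the final one at~$n$, attach the ramp
\[
\rho_l(s)=\bar g(t_l)-\max\{t_l-s,\,0\}\,,
\]
and let $p$ be the pointwise maximum of~$q$ and all the ramps. Every ramp has steps in $\{0,1\}$ and lies below~$\bar g$. So $p$ is a path, with
\[
g-\delta\leq p\leq g+\delta\,,\qquad p(t_l)=\bar g(t_l)\,,\qquad p(s)=s\ \text{ for } s\leq t_0\,.
\]
Since $\bar g(t)-t$ is non-increasing, the ramps after $\rho_{l+1}$ lie below $\rho_{l+1}$ on $\{0,\dots,t_{l+1}\}$. On that interval, $p$ is therefore determined by $y_l$, $t_{l+1}$ and $\bar g(t_{l+1})$, so that
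\begin{equation}\label{eqpast}
K(p_{[i]}\mid y_l)\lesssim0\qquad\text{for } i\leq t_{l+1}\,.
\end{equation}

\nit{Its shadow.} Taking $i=\min(j,n)$ in the definition of the shadow, and recalling that $g$ only rises after~$n$, gives
\[
\hat p(j)\lesssim p(i)+j-i\leq g(j)+\delta\,.
\]
For the other direction, fix $i\leq\min(j,n)$ and let $Q=p(i)+K(\Om j\mid\Om i,p_{[i]})$. I must show that $Q\gtrsim g(j)-\delta$.

If $i\leq t_0$, then $p(i)=i$ and $p_{[i]}$ is determined by~$i$, so $Q\gtrsim K(\Om j)\gtrsim j\geq g(j)$. Otherwise, $t_l<i\leq t_{l+1}$ for some~$l$. By Eq.~\eqref{eqpast}, and because $\Om i$ extends $\Om{t_l}$ by $i-t_l$ bits,
\[
Q\gtrsim p(i)+K(\Om j\mid\Om{t_l},y_l)-(i-t_l)\,.
\]
If $j<t_{l+1}$, Eq.~\eqref{eqnear} yields $Q\gtrsim p(i)+j-i\geq p(j)\geq g(j)-\delta$. If $j\geq t_{l+1}$, Eq.~\eqref{eqfar} yields
\begin{align*}
Q&\gtrsim p(i)+j-i-2\delta\\
&\geq p(t_{l+1})+j-t_{l+1}-2\delta\\
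&=g(t_{l+1})+j-t_{l+1}-\delta\ \geq\ g(j)-\delta\,.\qedhere
\end{align*}
\end{proof}

A first consequence is that impossible shapes are rare.

\begin{corollary}\label{cormost}
For every $d\geq0$, all but a fraction $4^{-d}$ of the shapes in $\Sh$ have $\err(h)\leq d+O(\log n)$.
\end{corollary}
\begin{proof}
Draw $h$ uniformly from $\Sh$, and let $q$ be the restriction of~$g_h$ to $\{0,\dots,n\}$. By Eq.~\eqref{eqcoding},
\[
\mathbb E\,2^{J(q)}\leq\sum_{j\geq0}\frac{2^j\,\mathbb E\,2^{-K(\Om j\mid q)}}{(j+1)^2}\leq n^{O(1)}\sum_{j\geq0}\frac{2^{j-K(\Om j)}}{(j+1)^2}\leq n^{O(1)}\,.
\]
By Markov's inequality, $J(q)\leq2d+O(\log n)$ except with probability $4^{-d}$. Apply Proposition~\ref{prophalf} with $\delta=0$.
\end{proof}

\subsection{The Two Bounds Meet}

\begin{proof}[Proof of Theorem~\ref{thmmain}]
\textit{The upper bound.} Let $h\in\Sh$ and $g=g_h$. The restriction of~$g$ to $\{0,\dots,n\}$ has complexity $\lesssim K(h)$. Proposition~\ref{prophalf}, applied to it with $\delta=0$, gives $\err(h)\lesssim K(h)/2$.

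Next, put $\delta=\lceil\sqrt E/2\rceil$, $B=2\delta$ and $M=\lceil n/B\rceil$. For $t=0,\dots,M$, round $g$ to the grid,
\[
q(tB)=B\,\bigl\lfloor g(tB)/B+\tfrac12\bigr\rfloor\,.
\]
Consecutive values differ by $0$ or~$B$, so linear interpolation makes $q$ a path of $M$~blocks, each entirely rising or entirely flat. At the ends of each block $|q-g|\leq\delta$, and within a block $q-g$ is monotone. Hence $|q-g|\leq\delta$ everywhere on $\{0,\dots,MB\}$.

Let $A$ be the number of rising blocks. Since $g(MB)=MB-b$ lies in $[a,a+B)$, the numbers $A$ and $M-A$ are within distance~$2$ of $a/B$ and $b/B$. Restrict $q$ to $\{0,\dots,n\}$. By Lemma~\ref{lemscale},
\[
J(q)\lesssim K(q)\lesssim\log\tbinom MA\sim E/B\leq\sqrt E\,.
\]
Proposition~\ref{prophalf} now gives $\err(h)\lesssim\sqrt E/2$.

\nit{The lower bound.} Let $m=\lfloor\min\{k,\sqrt E\}-C''\log n\rfloor$, for a large constant $C''\geq C$. If $m<1$, the bound is trivial. Otherwise, Proposition~\ref{proplower} provides a shape with $K(h)\leq m+O(\log n)\leq k$ that every string and every oracle misses by at least $m/2-O(\log n)$.
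\end{proof}

\begin{remark}
Once $\err$ is defined, the only property of~$\Omega$ used in the proofs is its incompressibility. Theorem~\ref{thmmain} thus holds with any Martin-L\"of random sequence in place of~$\Omega$, the constants then depending on that sequence.
\end{remark}

\section{Conclusions}

The complexity of the shape cannot be dropped from B\'edard's proposition. Within logarithmic precision, its right coefficient is one half, and it stops mattering at the square root of the logarithm of the number of shapes. Yet complexity as such is harmless: by Proposition~\ref{prophalf}, a shape that is missed by~$\varepsilon$ must itself hold $2\varepsilon-O(\log n)$ bits of information about a prefix of~$\Omega$. The curve that separates conditional depth from conditional sophistication may take any form, as long as it does not foretell the halting information that it goes on to charge for.

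\nit{Infinite Shapes.}

\noindent Theorem~\ref{thmreal} treats a path of length~$n$, and allows an error $O(\log n)$ even on short prefixes. Given an infinite path, is there a single oracle that realizes its shadow with error $O(\log j)$ at every length~$j$? This would describe all the relativized initial segment complexities of a sequence.

\nit{Shorter Strings.}

\noindent B\'edard's strings consist of little more than the $b$~bits of~$\Omega$ that they disclose. The strings built here are longer, because they carry the seed~$T$ and the hash of the path. How does the worst error change if only $b+O(\log n)$ bits are allowed?

\nit{Beyond Prefixes.}

\noindent Lemma~\ref{lemtable} applies to any family of strings, but the hashing in Theorem~\ref{thmreal} relies on their forming a chain. It would be interesting to know whether the effect of a condition on all the substrings of a string admits a similar description.

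\end{document}
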